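# The energy-dependent barren plateau for arbitrary bosonic targets at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational circuits that couple one qubit to $M$ oscillators have gradients that shrink with the circuit energy $E$. Zhang and Zhuang derived this decay for Gaussian and number-state targets and conjectured it for all targets. We prove the conjecture, with constants independent of $M$, $E$ and the depth $L$. For every target of bounded energy per mode, the gradient variance is $e^{O(M)}E^{-M\nu}$, where $\nu=1+\min\{1,L/\log_{4/3}E\}$. The upper bound needs no assumption on the target. At fixed $M$ we find the exact leading term, however $L$ and $E$ grow relative to each other. For deep circuits it is $1/(8E^{2M})$ for every fixed target. We also show that displacement gradients in deep circuits scale as $E^{1-2M}$ in mean square, and that the plateau extends to trace-class observables but not to all bounded ones.

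## I. Introduction

A variational quantum circuit (VQC) is hard to train when its gradients are too small to measure. For random qubit circuits this happens generically, a phenomenon known as the barren plateau [1,2]. The usual proofs compare the circuit with a 2-design. This route is closed for continuous-variable (CV) systems, which have no such designs [3].

Several CV architectures have been analyzed by other means. They include linear optics with coherent inputs [4], CV compiling [5], truncated oscillators [6] and, recently, passive linear optics at fixed photon number [7,8]. For universal control of untruncated oscillators, the closest work is that of Zhang and Zhuang [9]. They introduced an energy-regularized ensemble of echoed conditional displacement (ECD) circuits [10]. For Gaussian and number-state targets they found a gradient variance of order $E^{-M}$ at depth $O(\log E)$ and $E^{-2M}$ at depth $\Omega(\log E)$.

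That analysis leaves three gaps. General targets are covered only by a conjecture, supported by numerics for one and two modes. The bounds omit interference terms that are individually of higher order in $1/E$, but whose number grows exponentially with $ML$. Finally, the upper and lower bounds for deep circuits differ by a factor of about $(L/4)^M$. Ref. [9] also asks about displacement gradients and general observables. To our knowledge, these questions have remained open.

In this work we close the three gaps and answer the two questions, the first for deep circuits. We write the second moment exactly in terms of a $3\times3$ transfer matrix and control every term. At small depth we sum over paths. At large depth the paths cancel heavily, and we instead prove a Nash-type decay estimate that is uniform in the number of modes.

## II. Results

### A. Circuit ensemble

Let $D_j(\beta)=\exp(\beta \hat a_j^\dagger-\bar\beta \hat a_j)$ displace mode $j$. The gates are

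$$U_{\rm R}(\theta,\phi)=e^{-i\theta(\cos\phi\,\sigma^x+\sin\phi\,\sigma^y)/2},\qquad U^{(j)}_{\rm ECD}(\beta)=|1\rangle\langle0|\otimes D_j(\beta)+|0\rangle\langle1|\otimes D_j(-\beta).$$

**Definition 1** (Ensemble of Ref. [9]). Put $n=ML$ and $\varepsilon=E/L$. The random circuit $U$ consists of $n$ blocks. Block $i$ applies $U_{\rm R}(\theta_i,\phi_i)$ and then $U^{(j)}_{\rm ECD}(\beta_i)$, where $j\equiv i \pmod M$. All parameters are independent. The angles are uniform on $[0,2\pi)$, and $\beta_i$ is a circular complex Gaussian with $\mathbb E|\beta_i|^2=\varepsilon$.

For a normalized $M$-mode target $|\psi\rangle$, the cost and the gradient variance are

$$\mathcal C=|\langle0,\psi|U|0,{\rm vac}\rangle|^2,\qquad V_k={\rm Var}[\partial_{\theta_k}\mathcal C].$$

The gradient has mean zero by periodicity. Let $|\alpha\rangle$ be an $M$-mode coherent state with independent circular Gaussian amplitudes, $\mathbb E|\alpha_j|^2=E$. We use two correlators,

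$$F=\mathbb E|\langle\psi|\alpha\rangle|^2=\langle\psi|\tau_E|\psi\rangle,\qquad C_1=\mathbb E|\langle\psi|\alpha\rangle|^4,$$

where $\tau_E$ is thermal with $E$ photons per mode. Throughout, $E\ge2$ and

$$\nu=1+\min\Big\{1,\frac{L}{\log_{4/3}E}\Big\},\qquad\text{so that}\qquad E^{-\nu}=\max\Big\{\frac{(3/4)^L}{E},\frac1{E^2}\Big\}.$$

### B. Barren plateau for arbitrary targets

**Theorem 2** (Barren plateau at every depth). *There is an absolute constant $K$ such that, for all $M,L\ge1$, $E\ge2$, $1\le k\le n$ and every target,*

$$\max\Big\{\frac16\Big(\frac34\Big)^{ML}C_1,\ \frac{F^2}{32}\Big\}\le V_k\le K^ME^{-M\nu}.\tag{1}$$

*If the target has mean total photon number at most $ME_t$, where $1\le E_t\le E$, then*

$$V_k\ge\tfrac1{32}(30E_t)^{-M}E^{-M\nu}.\tag{2}$$

No limit is taken here. The theorem therefore applies as $M\to\infty$ at fixed energy, and at depths arbitrarily larger than $E$. It also shows that the exponent rises linearly with depth and saturates at $L=\log_{4/3}E$.

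At fixed $M$, the constants can be identified.

**Theorem 3** (Exact leading term). *Fix $M$. Let $E\to\infty$ and $L\to\infty$ at any relative rate, with $k/n\to\kappa\in(0,1)$. Uniformly over all targets,*

$$V_k=\frac16\Big(\frac34\Big)^{ML}C_1+\frac18F^2+o(E^{-M\nu}).\tag{3}$$

For a fixed target, dominated convergence gives $E^MF\to1$ and

$$E^MC_1\to W_\psi=\pi^{-M}\int|\langle\psi|\alpha\rangle|^4\,d^{2M}\alpha\in(0,1].$$

Hence, even for a target of infinite energy,

$$V_k=(1+o(1))\Big[\frac{W_\psi}{6}\frac{(3/4)^{ML}}{E^M}+\frac1{8E^{2M}}\Big].$$

The first term of Eq. (3) already appears in Ref. [9]. For Gaussian targets, the second agrees with the deep-circuit lower bound there, which explains the tightness observed numerically in that work.

Appendix B proves the lower bounds. Appendices C and D prove the upper bound, and Appendices C and E prove Theorem 3.

### C. Other gradients and observables

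In deep circuits, the displacement parameters obey a different power law. Write $\nabla_\beta=(\partial_{{\rm Re}\,\beta},\partial_{{\rm Im}\,\beta})$.

**Theorem 4** (Displacement gradients). *Fix $M$ and the target. If $E\to\infty$, $L/\log^2E\to\infty$ and $k/n\to\kappa\in(0,1)$, then*

$$\mathbb E|\nabla_{\beta_k}\mathcal C|^2=\big(2\kappa(1-\kappa)+o(1)\big)E^{1-2M}.$$

The proof is in Appendix F. Ref. [9] also suggested that the plateau extends to every bounded observable. This fails in general, although a trace-class version holds (Appendix G).

**Proposition 5** (General observables). *Let $\mathcal C$ be the expectation of $O$ in the output state.*

*(a) If $O=|0\rangle\langle0|\otimes O'$ with $O'$ Hermitian and trace class, then $V_k\le\|O'\|_1^2K^ME^{-M\nu}$.*

*(b) If $O=I\otimes{\rm sgn}\sum_j(\hat a_j+\hat a_j^\dagger)$, then $V_1\ge1/(4ML)$ for every $E\ge2$.*

### D. Choosing the initial energy

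Since Eq. (3) is uniform in the target, it covers targets whose energy grows with $E$. Take the number state $|N\rangle^{\otimes M}$, with $E=yN$ and $L\ge2\log_{4/3}E$. Then $F=[E^N/(1+E)^{N+1}]^M$, so as $N\to\infty$,

$$N^{2M}V_k\to\tfrac18\big(e^{-1/y}/y\big)^{2M}.$$

The limit has its unique maximum at $y=1$. This justifies, at the level of initial gradients, the rule of Ref. [9] that the circuit energy should match the photon number.

## III. Discussion

The energy-dependent barren plateau is a property of the circuit ensemble. A target of bounded energy per mode affects the variance by at most a constant factor per mode. In the deep limit, a fixed target drops out of the leading term altogether.

Some questions remain. We have not optimized $K$, and the exact constants are proved only at fixed $M$ and for gates in the bulk of the circuit. Theorem 4 does not cover logarithmic depth. It would also be useful to characterize the bounded observables that have a plateau.

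## Appendix A: Representation of the second moment

Transfer matrices for second moments are standard in the study of random circuits [11]. The three labels below correspond to the three sign patterns that survive phase averaging in Appendix E of Ref. [9].

Write $\rho$ and $\psi$ for the vacuum and target projectors. Let $\mathcal K$ be the Hilbert space of Hilbert–Schmidt operators on two copies of the modes. It is a tensor product of $M$ factors, one for each mode. Unlabelled norms are Hilbert norms, or operator norms of maps between Hilbert spaces. The constant $K$ may change from line to line.

On two copies of the qubit, set

$$P_0=|00\rangle\langle00|+|11\rangle\langle11|,\quad P_1=|01\rangle\langle01|+|10\rangle\langle10|,\quad P_2=|01\rangle\langle10|+|10\rangle\langle01|.$$

A triple $f=(f_0,f_1,f_2)\in\mathbb C^3\otimes\mathcal K$ represents the operator $X[f]=\frac12\sum_aP_a\otimes f_a$. Thus $f_a={\rm Tr}_{\rm qubits}(P_aX[f])$ and ${\rm Tr}(X[f]^\dagger X[f'])=\frac12\langle f,f'\rangle$. We denote the basis of $\mathbb C^3$ by $e_0,e_1,e_2$.

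With $v=(1,-1,-1)^T$ and $u=(1,-1,1)^T$, define

$$T=I-\tfrac14vv^T=\frac14\begin{pmatrix}3&1&1\\1&3&-1\\1&-1&3\end{pmatrix},\qquad G=\tfrac14uu^T.$$

For a gate on mode $j$, put $D_\pm=D_j(\beta)\otimes D_j(\pm\beta)$ and

$$\Phi_0x=\mathbb E\,D_+xD_+^\dagger,\qquad\Phi_1x=\mathbb E\,D_-xD_-^\dagger,\qquad\Phi_2x=\mathbb E\,D_-xD_-.$$

Let $\Phi={\rm diag}(\Phi_0,\Phi_1,\Phi_2)$, written $\Phi^{(i)}$ for block $i$. We call $\Phi T$ a *step*. The maps $T$, $G$ and $\Phi$ are self-adjoint contractions.

**Lemma 6.** *The variance is $V_k=\frac12\langle f^{\rm out},Gf^{\rm in}\rangle$, where*

$$f^{\rm in}=\Phi^{(k-1)}T\cdots\Phi^{(1)}T(e_0\otimes\rho^{\otimes2}),\qquad f^{\rm out}=\Phi^{(k)}T\cdots\Phi^{(n-1)}T\,\Phi^{(n)}(e_0\otimes\psi^{\otimes2}).$$

**Proof.** Let $\sigma^\parallel$ and $\sigma^\perp$ be the equatorial Pauli operators along and across the rotation axis. We have

$$I=P_0+P_1,\qquad\sigma^z\otimes\sigma^z=P_0-P_1,\qquad\sigma^\parallel\otimes\sigma^\parallel+\sigma^\perp\otimes\sigma^\perp=2P_2.$$

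Each of the last two tensor squares has $\phi$-average $P_2$. The $\theta$-average fixes $I$ and $\sigma^\parallel\otimes\sigma^\parallel$. It replaces both $\sigma^z\otimes\sigma^z$ and $\sigma^\perp\otimes\sigma^\perp$ by their mean. This gives the matrix $T$. If both copies are differentiated in $\theta$, the only change is that $I$ and $\sigma^\parallel\otimes\sigma^\parallel$ are annihilated. This gives $G$.

Direct multiplication and the symmetry $\beta\to-\beta$ show that the averaged ECD gate acts as $\Phi$.

All these averaged maps are self-adjoint on the full two-copy operator space. They preserve the subspace $\{X[f]\}$, so they commute with the orthogonal projection onto it. Finally,

$$|00\rangle\langle00|=\tfrac12P_0+\tfrac14(\sigma^z\otimes I+I\otimes\sigma^z).$$

The second term is orthogonal to every $P_a$, and the first averaged rotation annihilates it, whether differentiated or not. ∎

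Let $\mathsf S_j$ be right multiplication by the swap of the two copies of mode $j$, and let $\mathsf S=\prod_j\mathsf S_j$. These are unitary involutions of $\mathcal K$, and they preserve the trace norm. The swap commutes with $D_+$ and conjugates $D_-$ to $D_-^\dagger$. Hence $\mathsf S_j$ commutes with $\Phi_0$, and $\Phi_2=\mathsf S_j\Phi_1\mathsf S_j=\mathsf S\Phi_1\mathsf S$.

Call $f$ *admissible* if $\|X[f]\|_1\le1$. In that case $\|f_a\|_1\le1$ for each $a$. The maps $T$ and $\Phi$ preserve admissibility because they come from channels. So does $G$, since the $\theta$-derivative of a rotation channel is half the difference of two unitary channels.

Call $f$ *physical* if $X[f]$ is a density operator supported on the symmetric subspace. The triples $e_0\otimes\rho^{\otimes2}$ and $e_0\otimes\psi^{\otimes2}$ are physical, and $T$ and $\Phi$ preserve this property. Swap symmetry and the positivity of $P_0$ and $P_1\pm P_2$ give, for physical $f$,

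$$f_0=\mathsf Sf_0\ge0,\qquad f_2=\mathsf Sf_1,\qquad f_1\pm f_2\ge0.\tag{A1}$$

We use the characteristic function

$$\hat x(p,q)={\rm Tr}[x\,D(\xi)\otimes D(\eta)],\qquad p=\xi+\eta,\quad q=\xi-\eta,\quad \xi,\eta\in\mathbb C^M.$$

It satisfies $|\hat x|\le\|x\|_1$ and $\|x\|^2=\int|\hat x|^2d\Omega$, where $d\Omega=dp\,dq/(2\pi)^{2M}$. In this representation,

$$\Phi_0=e^{-\varepsilon|p_j|^2},\qquad\Phi_1=e^{-\varepsilon|q_j|^2},\qquad\widehat{\mathsf S_jx}(q_j)=\int e^{i\,{\rm Im}(q_j'\bar q_j)/2}\,\hat x(q_j')\frac{d^2q_j'}{4\pi},\tag{A2}$$

where spectator variables are suppressed. The first two formulas follow from the Weyl relations. For the third, pass to the sum and difference modes, whose displacement arguments are $p_j/\sqrt2$ and $q_j/\sqrt2$. The swap is the parity operator $\frac1{2\pi}\int D(\gamma)d^2\gamma$ of the difference mode.

We also need first moments. An averaged ECD gate acts on the reduced state of the modes as a Gaussian random displacement of variance $\varepsilon$, whatever the state of the qubit. Let $\mathcal N_t$ denote this noise with variance $t$ on every mode, so that $\tau_t=\mathcal N_t(\rho)$. Then $\mathcal N_t^{\otimes2}$ multiplies $\hat x$ by $e^{-t(|p|^2+|q|^2)/2}$, and

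$$F^2=\langle\psi^{\otimes2},\mathcal N_E^{\otimes2}\rho^{\otimes2}\rangle.\tag{A3}$$

## Appendix B: Lower bounds in Theorem 2

By Eq. (A1), $u\cdot f=f_0-(f_1-f_2)$ is the difference of two positive operators. The first is even under $\mathsf S$ and the second is odd, so cross terms vanish in the inner product. Therefore

$$V_k=\tfrac18\langle u\cdot f^{\rm out},u\cdot f^{\rm in}\rangle\ge\tfrac18\langle f_0^{\rm out},f_0^{\rm in}\rangle.$$

Equation (A1) also gives $(Tf)_0\ge\frac34f_0$, and $\Phi_0$ preserves positivity. There are $n-1$ factors $T$ in total. The product of all $n$ maps $\Phi_0$ sends $\rho^{\otimes2}$ to $\mathbb E|\alpha\rangle\langle\alpha|^{\otimes2}$. Hence $V_k\ge\frac18(3/4)^{n-1}C_1=\frac16(3/4)^nC_1$.

Next, let $\sum_a|a\rangle|\varphi_a\rangle$ be the random state just before rotation $k$. Let $\sum_b|b\rangle|\chi_b\rangle$ be $|0,\psi\rangle$ evolved backward to just after that rotation. These two vectors are independent, and the first-moment rule gives $\sum_{a,b}\mathbb E|\langle\chi_b|\varphi_a\rangle|^2=F$. By Cauchy–Schwarz,

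$$\langle f_0^{\rm out},f_0^{\rm in}\rangle=\sum_{a,b=0}^1\mathbb E|\langle\chi_b|\varphi_a\rangle|^4\ge F^2/4.$$

This proves the lower bound in Eq. (1).

For Eq. (2), regard $F$ and $C_1$ as functions of the energy, and let $\hat N$ be the total photon number. For $s\ge E_t$, Jensen's inequality gives

$$F(s)=(1+s)^{-M}\langle\psi|(1+1/s)^{-\hat N}|\psi\rangle\ge(2es)^{-M}.$$

A pointwise comparison of Gaussian densities then gives

$$C_1(E)\ge(E_t/E)^MC_1(E_t)\ge(E_t/E)^MF(E_t)^2\ge(4e^2E_tE)^{-M}.$$

Since $4e^2<30$, Eq. (2) follows. ∎

## Appendix C: Circuits of small depth

### 1. Expansion in words

Expanding Lemma 6 gives $V_k=\frac12\sum_wA(w)Y(w)$. The sum is over words $w\in\{0,1,2\}^n$ with $w_n=0$. With $w_0=0$,

$$A(w)=G_{w_kw_{k-1}}\prod_{i\ne k}T_{w_iw_{i-1}},\qquad Y(w)=\langle\psi^{\otimes2},\Phi^{(n)}_{w_n}\cdots\Phi^{(1)}_{w_1}\rho^{\otimes2}\rangle.$$

Let $w^{(j)}$ be the subword of length $L$ acting on mode $j$. The right-hand operator in $Y(w)$ is a tensor product over modes. Thus, for every target, $|Y(w)|\le\prod_jh(w^{(j)})$, where $h$ is the operator norm of the corresponding factor.

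**Lemma 7.** *Suppose a subword has $n_0$ zeros, and has $r$ maximal constant runs once its zeros are deleted. Then*

$$h\le\frac1{1+2\varepsilon n_0}\times\begin{cases}[1+2\varepsilon(L-n_0)]^{-1},&r\le1,\\(2\varepsilon)^{-r},&r\ge2.\end{cases}$$

**Proof.** By Eq. (A2), the factor always has a characteristic function of the form

$$z_2^{-1}\exp\big[-(b|p|^2+(z_1/z_2)|q|^2)/4\big],$$

and $\mathsf S_j$ exchanges $z_1$ and $z_2$. Initially $b=z_1=z_2=1$. The letters $0,1,2$ act respectively by

$$b\to b+4\varepsilon,\qquad z_1\to z_1+4\varepsilon z_2,\qquad z_2\to z_2+4\varepsilon z_1.$$

For $s>0$, the one-mode operator with characteristic function $e^{-s|\gamma|^2/2}$ is $\frac2{1+s}\big(\frac{s-1}{s+1}\big)^{\hat a^\dagger\hat a}$. Hence $h=4/[(1+b)(z_1+z_2)]$. If $r\le1$, then $z_1+z_2=2+4\varepsilon(L-n_0)$. In general, induction on the runs gives $\max(z_1,z_2)\ge(4\varepsilon)^r$. ∎

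Let $\bar T$ be the entrywise absolute value of $T$. It is positive definite. Identify a function $d\ge0$ on $\{0,1,2\}$ with a diagonal matrix, and put

$$\lambda(d)=\|d^{1/2}\bar Td^{1/2}\|=\|\bar T^{1/2}d\,\bar T^{1/2}\|.$$

The indicator of one letter has $\lambda=3/4$, and that of two letters has $\lambda=1$. By convexity, any permutation of $(1,z,0)$ has $\lambda\le(3+z)/4$ for $0\le z\le1$.

**Lemma 8.** *For any $d_1,\dots,d_n\ge0$, we have $\sum_w|A(w)|\prod_id_i(w_i)\le\prod_i\lambda(d_i)$.*

**Proof.** Since $|G_{ab}|\le\bar T_{ab}$, the sum is at most

$$e_0^Td_n\bar T\cdots d_1\bar Te_0\le\|d_n^{1/2}e_0\|\,\|d_1^{1/2}\bar Te_0\|\prod_{i<n}\|d_{i+1}^{1/2}\bar Td_i^{1/2}\|.\tag{C1}$$

The squares of the first two factors are at most $\frac43\lambda(d_n)$ and $\frac34\lambda(d_1)$. Each remaining factor is at most $\sqrt{\lambda(d_{i+1})\lambda(d_i)}$. ∎

### 2. Upper bound for $L\le E^{1/4}$

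We dominate $h$ by a positive combination of product functions $\omega\mapsto\prod_{\ell=1}^Ld_\ell(\omega_\ell)$. Call the same combination of the numbers $\prod_\ell\lambda(d_\ell)$ its *weight*. By Lemma 8, $2V_k$ is at most the product of the weights of the $M$ modes. There are three classes of subwords.

(i) *Constant subwords.* Here $h\le1/(2E)$, so the weight is at most $\frac32(3/4)^L/E$.

(ii) *Subwords whose set of letters is $\{0,1\}$ or $\{0,2\}$.* Here

$$h\le\frac1{4\varepsilon^2L}\Big(\frac1{n_0}+\frac1{L-n_0}\Big)\le\frac1{2\varepsilon^2L}\int_0^1(z^{n_0}+z^{L-n_0})\,dz.$$

The weight is at most $\frac2{\varepsilon^2L}\int_0^1\big(\frac{3+z}4\big)^Ldz\le8/E^2$.

(iii) *Subwords containing both 1 and 2.* For $r\ge2$ runs, cut the $L$ positions into $r$ intervals and choose the first nonzero letter. There are at most $2L^{r-1}$ choices. On successive intervals allow alternately $\{1\}$ and $\{2\}$ if $n_0=0$, and alternately $\{0,1\}$ and $\{0,2\}$ otherwise. Since $L\le\varepsilon$, the weight is at most

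$$\Big[\Big(\frac34\Big)^L+\frac1{2\varepsilon}\Big]\sum_{r\ge2}\frac{2L^{r-1}}{(2\varepsilon)^r}\le\Big[\Big(\frac34\Big)^L+\frac1{2\varepsilon}\Big]\frac L{\varepsilon^2}\le\frac{3L^4}{2E}E^{-\nu}.\tag{C2}$$

The three weights sum to at most $11E^{-\nu}$. Hence $V_k\le11^ME^{-M\nu}$. ∎

### 3. Theorem 3 for $L\le E^{1/5}$

By Eq. (C2), words with a subword in class (iii) contribute $o(E^{-M\nu})$. For the other words, let $\mathcal A_j$ be the set of letters of $w^{(j)}$. It is a singleton, $\{0,1\}$ or $\{0,2\}$.

Suppose $\mathcal A_j\ne\mathcal A_{j+1}$ for some $j<M$. Apply Eq. (C1) to the indicators of these sets. Consider the ratio of $\|d_{i+1}^{1/2}\bar Td_i^{1/2}\|^2$ to $\lambda(d_{i+1})\lambda(d_i)$ for two distinct sets. It is at most $1/9$ for two singletons, $5/6$ for a singleton and a pair, and $3/4$ for two pairs. This gain occurs in each of the $L$ layers. Since $h\le L^2/E^2$ in class (ii), all such words together contribute at most

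$$5^ML^{2M}(5/6)^{L/2}E^{-M\nu}=o(E^{-M\nu}).$$

It remains to treat words for which all $\mathcal A_j$ coincide. If they are singletons, then $w_n=0$ forces the all-zero word. It contributes exactly $\frac16(3/4)^nC_1$.

Otherwise, pair each word over $\{0,1\}$ with the word obtained by changing every 1 to 2. Both have the same $Y$, because $\mathsf S$ fixes $\rho^{\otimes2}$ and $\psi^{\otimes2}$. The two corresponding $2\times2$ blocks of $T$ agree, and those of $G$ add to $I/2$. The total contribution is therefore

$$\tfrac14\,\mathbb E\big[Y(w)\,\mathbf 1\{w_n=0,\ \text{no }w^{(j)}\text{ is constant}\}\big].\tag{C3}$$

Here $w$ is a Markov chain on $\{0,1\}$ started at 0. It flips with probability $1/4$ at every time except $k$, when it does not move. In particular, $\Pr(w_n=0)\to1/2$.

Let $z_j$ be the fraction of zeros in $w^{(j)}$. A word has probability at most $4|A(w)|$. Apply Lemma 8 with $d=(e^s,e^{-s},0)$ on mode $j$ and $d=(1,1,0)$ elsewhere. The first choice has

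$$\lambda=\tfrac34\cosh s+\big(\tfrac9{16}\cosh^2s-\tfrac12\big)^{1/2}=1+O(s^2).$$

Markov's inequality, with $s$ a small multiple of $\pm L^{-1/3}$, gives

$$\Pr\big(w_n=0,\ |z_j-\tfrac12|>L^{-1/3}\big)\le8e^{-c'L^{1/3}}$$

for an absolute $c'>0$. In Eq. (C3) we have $|Y|\le(L/E)^{2M}$, so these events contribute $o(E^{-2M})$. Outside them, Eqs. (A2) and (A3) give

$$|Y-F^2|\le\int\Big|e^{-E\sum_j[z_j|p_j|^2+(1-z_j)|q_j|^2]}-e^{-E(|p|^2+|q|^2)/2}\Big|d\Omega=O(L^{-1/3}E^{-2M}).$$

Since $F\le E^{-M}$, Eq. (C3) equals $F^2/8+o(E^{-2M})$, uniformly in the target. ∎

## Appendix D: Circuits of large depth

We follow Nash's idea [12] of controlling low frequencies by an $L^1$ norm and high frequencies by dissipation. Quantum versions appear in Refs. [13,14]. Our setting has two low-frequency sectors, exchanged by the swap, and the modes are updated one at a time through a shared qubit. We therefore prove a one-step operator inequality that can be multiplied over modes.

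### 1. One step

Fix a mode $j$ and put $\mu_0=\min\{1,1/(2\varepsilon)\}$. For $0<\mu\le\mu_0$, define projections on $\mathcal K$ by

$$\Pi_0^\mu=\mathbf 1\{|p_j|^2\le\mu\},\qquad\Pi_1^\mu=\mathbf 1\{|q_j|^2\le\mu\},\qquad\Pi_2^\mu=\mathsf S_j\Pi_1^\mu\mathsf S_j.$$

The first commutes with the other two. Bounding the truncated kernel in Eq. (A2) by its Hilbert–Schmidt norm, as in Ref. [15], gives the uncertainty relation

$$\|\Pi_1^\mu\Pi_2^{\mu'}\|=\|\Pi_1^\mu\mathsf S_j\Pi_1^{\mu'}\|\le\sqrt{\mu\mu'}/4\le1/4.\tag{D1}$$

Thus $\|x_1+x_2\|^2\ge\frac34(\|x_1\|^2+\|x_2\|^2)$ whenever $x_a\in{\rm ran}\,\Pi_a^\mu$.

Let $\Lambda_\mu$ project onto ${\rm ran}\,\Pi_0^\mu\Pi_1^\mu+{\rm ran}\,\Pi_0^\mu\Pi_2^\mu$. The addition map $\Sigma$ on the direct sum of these ranges satisfies $\Sigma^*\Sigma\ge3/4$. Hence its range is closed and

$$\Lambda_\mu\le\tfrac43\Sigma\Sigma^*=\tfrac43(\Pi_0^\mu\Pi_1^\mu+\Pi_0^\mu\Pi_2^\mu).\tag{D2}$$

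Set $Z_j=\int_0^{\mu_0}(1-\Lambda_\mu)\,d\mu$. This operator acts only on mode $j$ and trivially on $\mathbb C^3$.

**Lemma 9.** *For any triple $f$ and a step on mode $j$, let $\Gamma=\|f\|^2-\|\Phi Tf\|^2$. Then*

$$\|v\cdot f\|\le2\sqrt\Gamma,\qquad\|\Phi Tf-f\|\le2\sqrt\Gamma,\qquad\|(1-\Pi_0^\mu\Pi_1^\mu)f_1\|\le7\sqrt{\Gamma/(\varepsilon\mu)}.\tag{D3}$$

*Moreover, with $c=1/400$,*

$$\|\Phi Tf\|\le\|e^{-c\varepsilon Z_j/2}f\|.\tag{D4}$$

**Proof.** Put $g=Tf$. Then $f-g=\frac14v\,(v\cdot f)$ and $v\cdot g=\frac14v\cdot f$, and

$$\Gamma=\tfrac5{16}\|v\cdot f\|^2+\sum_a\langle g_a,(1-\Phi_a^2)g_a\rangle.$$

Since $0\le\Phi_a\le1$, the first two bounds in Eq. (D3) follow. Define

$$\delta_\mu^2=\tfrac5{16}\|v\cdot f\|^2+\sum_a\|(1-\Pi_a^\mu)g_a\|^2.$$

This is nonincreasing in $\mu$. The inequality $\varepsilon\min(y,\mu_0)\le1-e^{-2\varepsilon y}$ for $y\ge0$ gives

$$\varepsilon\mu\,\delta_\mu^2\le\varepsilon\int_0^{\mu_0}\delta_{\mu'}^2\,d\mu'\le\Gamma.\tag{D5}$$

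Drop the superscript $\mu$, and let $x_a=(1-\Pi_0)\Pi_ag_a$ for $a=1,2$. Then

$$x_1+x_2=(1-\Pi_0)\big[g_0-v\cdot g-(1-\Pi_1)g_1-(1-\Pi_2)g_2\big]$$

has norm at most $4\delta_\mu$. Equation (D1) gives $\|x_a\|\le5\delta_\mu$. Since $(1-\Pi_0\Pi_a)g_a=(1-\Pi_a)g_a+x_a$ and $\|f-g\|\le\delta_\mu$, we obtain

$$\|(1-\Pi_0\Pi_a)f_a\|\le7\delta_\mu,\qquad a=1,2.$$

With Eq. (D5), this completes Eq. (D3).

Using $f_0=f_1+f_2+v\cdot f$, we also get $\|(1-\Lambda_\mu)f\|^2\le(16^2+7^2+7^2)\delta_\mu^2\le400\delta_\mu^2$. Integration in $\mu$ gives $\Gamma\ge c\varepsilon\langle f,Z_jf\rangle$. Equation (D4) follows from $1-y\le e^{-y}$. ∎

### 2. Many steps

**Lemma 10.** *Apply $\ell M$ steps to an admissible triple, visiting the modes in a fixed cyclic order. The squared norm $N_\ell$ of the result satisfies*

$$N_\ell\le\Big[\frac K{(\ell\varepsilon)^2}\exp\frac{K\log^2(2+\varepsilon)}\ell\Big]^M,$$

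*where $K$ is absolute.*

**Proof.** The projections $\Lambda_\mu$ increase with $\mu$. The spectral theorem and Eq. (D2) give, for $s>0$,

$$e^{-sZ_j}=e^{-s\mu_0}+\int_0^{\mu_0}se^{-s\mu}\Lambda_\mu\,d\mu\le e^{-s\mu_0}+\frac43\int_0^{\mu_0}se^{-s\mu}(\Pi_0^\mu\Pi_1^\mu+\Pi_0^\mu\Pi_2^\mu)\,d\mu.$$

Take the tensor product of these inequalities over $j$, and evaluate it on an operator $x$ with $\|x\|_1\le1$. Each term has projections on some set $J$ of modes and the identity elsewhere. Applying swaps to $x$ turns each $\Pi_2$ into $\Pi_1$ and leaves $\|x\|_1$ unchanged.

By Plancherel's theorem, the term is then the integral of $\|{\rm Tr}_J(xD)\|^2$ over $|p_j|^2,|q_j|^2\le\mu_j$ for $j\in J$. Here $D$ is the two-copy displacement of the modes in $J$. The integrand is at most $\|x\|_1^2\le1$, and the region has measure $\prod_{j\in J}\mu_j^2/4$. With $Z=\sum_jZ_j$, every admissible triple therefore satisfies

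$$\langle f,e^{-sZ}f\rangle\le3B(s)^M,\qquad B(s)=e^{-s\mu_0}+\frac4{3s^2}.\tag{D6}$$

The operator $Z_j$ commutes with the steps on all other modes. Apply Eq. (D4) to the $M$ steps of layer $\ell$, starting from the last. If $f$ is the admissible triple entering that layer, this and Hölder's inequality give

$$N_\ell\le\langle f,e^{-c\varepsilon Z}f\rangle\le N_{\ell-1}^{1-1/\ell}\langle f,e^{-c\varepsilon\ell Z}f\rangle^{1/\ell}.$$

By Eq. (D6), $N_\ell^\ell\le3B(c\varepsilon\ell)^MN_{\ell-1}^{\ell-1}$. Hence

$$N_\ell\le3\prod_{s=1}^\ell B(c\varepsilon s)^{M/\ell}.$$

Treating $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately shows that $B(c\varepsilon s)\le K(\varepsilon s)^{-2}(1+\varepsilon^2e^{-cs/4})$. To finish, use $\ell!\ge(\ell/e)^\ell$ and $\sum_{s\ge1}\log(1+\varepsilon^2e^{-cs/4})\le K\log^2(2+\varepsilon)$. ∎

### 3. Upper bound for $L>E^{1/4}$

If $L<8$, then $E<8^4$ and the trivial bound $V_k\le1$ suffices. Otherwise put $\ell=\lfloor L/8\rfloor$.

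Cut the operator product in Lemma 6 after block $\lfloor n/2\rfloor$, and move the later half onto the target by taking adjoints. Each half contains at least $n/4-1\ge\ell M$ consecutive steps that avoid $G$. All other factors are contractions that preserve admissibility, so Lemma 10 applies to both halves.

Here $\ell\varepsilon\ge E/16$, and $\log^2(2+\varepsilon)/\ell$ is bounded because $\varepsilon<L^3$. Cauchy–Schwarz gives $V_k\le K^ME^{-2M}$. This completes the proof of Theorem 2. ∎

## Appendix E: Limit of the two-copy state

From now on $M$ is fixed and $K$ may depend on $M$. For $g\in\mathcal K$, write $\mathsf Jg=(g+\mathsf Sg,\ g,\ \mathsf Sg)$. This is the identity-plus-swap form of a Gaussian second moment, familiar from Scrooge ensembles [16] and wave speckle [17].

**Lemma 11.** *Let $f^{(0)}$ be physical, and let $f^{(i)}$ be the result of $i$ steps in a cyclic order of the modes. Put $g_s=\frac12\mathcal N_s^{\otimes2}(f_0^{(0)}+f_1^{(0)})$. If $t=m\varepsilon/M\to\infty$ and $m/\log^2(2+\varepsilon)\to\infty$, then, uniformly in $f^{(0)}$,*

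$$\|f^{(m)}-\mathsf Jg_t\|=o(t^{-M}).$$

**Proof.** Fix $R\ge4$. All $o(\cdot)$ terms below are taken at fixed $R$. The constant $K$ is independent of $R$, whereas $K_R$ may depend on it. Put

$$\mu=R/t,\qquad\vartheta=R^{-M-2},\qquad t_i=i\varepsilon/M.$$

Then $\varepsilon\mu=MR/m\to0$, and eventually $\mu\le\mu_0$. Also $m\varepsilon\mu_0=\min(Mt,m/2)\to\infty$. Lemma 10 gives

$$\|f^{(i)}\|\le K_Rt^{-M}\quad(i\ge\vartheta m),\qquad\|f^{(i)}\|\le Kt^{-M}\quad(i\ge m/2).\tag{E1}$$

Let $Q_{\mu'}$ be the product of $\Pi_0^{\mu'}\Pi_1^{\mu'}$ over all modes. Set $\Gamma_i=\|f^{(i)}\|^2-\|f^{(i+M)}\|^2$, continuing the steps beyond $m$ if necessary. The $M$ steps following $f^{(i)}$ visit every mode. By Eq. (D3), they move the triple by at most $2M\sqrt{\Gamma_i}$. Applying the last bound of Eq. (D3) to each mode gives

$$\|(1-Q_{\mu'})f_1^{(i)}\|\le K\sqrt{\Gamma_i/(\varepsilon\mu')},\qquad0<\mu'\le\mu_0.\tag{E2}$$

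Now write $f_2=\mathsf SQ_{\mu_0}f_1+\mathsf S(1-Q_{\mu_0})f_1$. Equations (D1), (D3) and (E2) yield

$$r_i:=\|v\cdot f^{(i)}\|+\|Q_\mu f_2^{(i)}\|\le\sqrt\mu\,\|f^{(i)}\|+K\sqrt{\Gamma_i/(\varepsilon\mu_0)}.\tag{E3}$$

By telescoping, $\sum_{i\ge i_0}\Gamma_i\le M\|f^{(i_0)}\|^2$. Cauchy–Schwarz and Eq. (E1) therefore give

$$\frac1m\sum_{\vartheta m\le i\le m}r_i\le K_Rt^{-M}\big[\sqrt\mu+(m\varepsilon\mu_0)^{-1/2}\big]=o(t^{-M}).\tag{E4}$$

*Low frequencies.* Let $y=f_0+f_1$ and $z=(Tf)_0-(Tf)_1=f_2+\frac12v\cdot f$. Since $T$ preserves $y$,

$$y^{(i+1)}=\tfrac12(\Phi_0+\Phi_1)y^{(i)}+\tfrac12(\Phi_0-\Phi_1)z^{(i)}.$$

Both multipliers commute with $Q_\mu$. The first is a contraction. On the range of $Q_\mu$, its product over the first $i\le m$ steps is $e^{-t_i(|p|^2+|q|^2)/2}(1+O(R^2/m))$. On the same range, the second has modulus at most $MR/m$.

For $i<\vartheta m$, the bound $\|z\|_1\le2$ gives $\|Q_\mu z^{(i)}\|\le K\mu^M$. For larger $i$, we have $\|Q_\mu z^{(i)}\|\le r_i$. Summing the source terms and using Eq. (E4), we find

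$$\|Q_\mu(y^{(i)}-2g_{t_i})\|\le(K/R+o(1))\,t^{-M},\qquad i\le m.\tag{E5}$$

*A time of small dissipation.* By Eq. (E1) and telescoping, some $i\in[(1-R^{-1/2})m,\,m]$ has $\Gamma_i\le K\sqrt R\,t^{-2M}/m$. At this time, Eqs. (E2) and (E3) give

$$\|(1-Q_\mu)f_1^{(i)}\|\le KR^{-1/4}t^{-M},\qquad r_i=o(t^{-M}).$$

The pointwise bound $|\hat g_s|\le e^{-s(|p|^2+|q|^2)/2}$ gives $\|(1-Q_\mu)g_{t_i}\|\le Ke^{-R/8}t^{-M}$. Since $y-2f_1=f_2+v\cdot f$, these estimates and Eq. (E5) control $f_1^{(i)}-g_{t_i}$. The other components follow from $f_2=\mathsf Sf_1$ and $f_0=f_1+f_2+v\cdot f$. Thus

$$\|f^{(i)}-\mathsf Jg_{t_i}\|\le(KR^{-1/4}+o(1))\,t^{-M}.$$

*The remaining steps.* We have $T\mathsf Jg_s=\mathsf Jg_s$. For $s\ge t/2$, the pointwise bound on $\hat g_s$ and the identity $\Phi_2\mathsf S=\mathsf S\Phi_1$ give

$$\|\Phi T\mathsf Jg_s-\mathsf Jg_{s+\varepsilon/M}\|\le K\varepsilon t^{-M-1}.$$

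Steps are contractions, so the last $m-i$ steps add at most $KR^{-1/2}t^{-M}$ to the error. Hence $\limsup t^M\|f^{(m)}-\mathsf Jg_t\|\le KR^{-1/4}$. Let $R\to\infty$. ∎

**Completion of the proof of Theorem 3.** Suppose $L/\log^2E\to\infty$. Lemma 11 applies to both triples of Lemma 6. In norm,

$$f^{\rm in}=\mathsf Jg+o(E^{-M}),\qquad f^{\rm out}=\mathsf Jg'+o(E^{-M}),\tag{E6}$$

where

$$g=\tfrac12\tau_{\kappa E}^{\otimes2},\qquad g'=\tfrac12\big(\mathcal N_{(1-\kappa)E}(\psi)\big)^{\otimes2}.$$

Here we shifted the times by $o(E)$ and dropped the extra factor $\Phi_0^{(n)}$ in $f^{\rm out}$. By the pointwise Gaussian bound, each change costs $o(E^{-M})$.

Both $g$ and $g'$ have norm $O(E^{-M})$, and $u\cdot\mathsf Jg=2\mathsf Sg$. Therefore

$$V_k=\tfrac12\langle g',g\rangle+o(E^{-2M})=\tfrac18F^2+o(E^{-2M}).$$

The first term of Eq. (3) is $o(E^{-2M})$ in this regime. This covers $L>E^{1/5}$, and Appendix C covers $L\le E^{1/5}$. Splitting an arbitrary sequence into these two subsequences proves the theorem. ∎

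## Appendix F: Displacement gradients: proof of Theorem 4

Let block $k$ act on mode $j$, and define

$$H_0=|p_j|^2,\qquad H_1=|q_j|^2,\qquad H_2=\mathsf SH_1\mathsf S=-4\nabla_{q_j}^2,\qquad H_3=-4\nabla_{p_j}^2.$$

The operators $H_0$ and $H_3$ commute with $\mathsf S$. The components of $Tf^{\rm in}$ are finite sums of Gaussians, so the differentiations below are justified.

On a diagonal qubit block, the two ECD gates multiply the characteristic function by $e^{2is\,{\rm Im}(\xi_j\bar\beta)}$ and $e^{2is'{\rm Im}(\eta_j\bar\beta)}$, with signs $s,s'$. Differentiating both copies and summing over the two real directions produces the factor

$$-4ss'\,{\rm Re}(\xi_j\bar\eta_j)=ss'(H_1-H_0).$$

On the blocks of $P_2$, the gates translate $(\xi_j,\eta_j)$ by $\pm(2\beta,-2\beta)$. Differentiation produces $-4\nabla_{\xi_j}\cdot\nabla_{\eta_j}=H_3-H_2$. Each factor commutes with the corresponding $\Phi_a$. Hence

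$$\mathbb E|\nabla_{\beta_k}\mathcal C|^2=\tfrac12\big\langle f^{\rm out},\ {\rm diag}(H_1-H_0,\ H_0-H_1,\ H_3-H_2)\,Tf^{\rm in}\big\rangle.\tag{F1}$$

The $H_a$ are unbounded, so we must justify substituting Eq. (E6). Let $X=X[Tf^{\rm in}]$, a density operator. Pair $Tf^{\rm in}$ with an admissible triple $e_a\otimes x$, where $\|x\|_1\le1$. Move half of the steps onto that triple and apply Lemma 10 to both sides. This gives $\|X\|_\infty\le KE^{-2M}$.

Let $\mathsf N$ be one plus the photon number in the two copies of mode $j$. By the first-moment rule, each copy of this mode is thermal with at most $E$ photons. Thus

$$\|\mathsf N^2X\|^2\le\|X\|_\infty{\rm Tr}(\mathsf N^4X)\le KE^{4-2M}.$$

The same bound holds for the Hermitian operators $g$ and $\mathsf Sg$.

Multiplying a characteristic function by a coordinate corresponds to a commutator with a quadrature, and differentiating it corresponds to an anticommutator. So $H_a^2x$ is a finite sum of terms $AxA'$, where $A$ and $A'$ are ladder monomials of total degree four. In the number basis this gives

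$$\|H_a^2x\|\le K(\|\mathsf N^2x\|+\|x\mathsf N^2\|).$$

Combine these bounds with $\|H_ax\|^2\le\|x\|\,\|H_a^2x\|$ and Eq. (E6). We obtain

$$\|H_a(Tf^{\rm in}-\mathsf Jg)\|=o(E^{1-M}),\qquad\|H_a\mathsf Jg\|=O(E^{1-M}).$$

We may therefore replace the triples in Eq. (F1) by $\mathsf Jg'$ and $\mathsf Jg$, with error $o(E^{1-2M})$.

Applied to $g$ or $g'$, the operators $H_0$ and $H_1$ give vectors of norm $O(E^{-M-1})$. Only two terms survive: $\langle\mathsf Sg',H_1\mathsf Sg\rangle$ from component 0 and $\langle\mathsf Sg',H_3\mathsf Sg\rangle$ from component 2. Hence

$$\mathbb E|\nabla_{\beta_k}\mathcal C|^2=\tfrac12\langle g',(H_2+H_3)g\rangle+o(E^{1-2M}).$$

We have $\hat g=\frac12e^{-\sigma(|p|^2+|q|^2)/2}$ with $\sigma=\kappa E+\frac12$. The main term is thus

$$\frac18\int\overline{\widehat{\psi^{\otimes2}}}\,\big[16\sigma-4\sigma^2(|p_j|^2+|q_j|^2)\big]e^{-(E+1/2)(|p|^2+|q|^2)/2}\,d\Omega.$$

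Rescale $p$ and $q$ by $E^{-1/2}$. The characteristic function of the target is bounded, continuous and equal to 1 at the origin, so dominated convergence applies. Asymptotically, the Gaussian has mass $E^{-2M}$, and $|p_j|^2+|q_j|^2$ has mean $4/E$ under it. The expression is therefore $(2\kappa-2\kappa^2+o(1))E^{1-2M}$. ∎

## Appendix G: Proof of Proposition 5

For (a), expand $O'$ in its eigenprojectors. Apply Theorem 2 to each of them, and use the triangle inequality in $L^2$.

For (b), condition on $\theta_1$ and $\beta_1$, and put $b={\rm Re}\,\beta_1$. By the first-moment rule, the quadrature $\frac12\sum_j(\hat a_j+\hat a_j^\dagger)$ at the output is distributed as $\pm b+\omega$. The two signs have probabilities $\cos^2(\theta_1/2)$ and $\sin^2(\theta_1/2)$. The variable $\omega$ is an independent centered Gaussian of variance $M/4+(n-1)\varepsilon/2$. Thus

$$\mathbb E[\mathcal C\mid\theta_1,\beta_1]=\cos\theta_1\ \mathbb E_\omega\,{\rm sgn}(b+\omega).$$

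Let $\omega'$ be an independent copy of $\omega$. Two centered jointly Gaussian variables with correlation $r$ have sign correlation $\frac2\pi\arcsin r$, by Sheppard's formula. Conditional Jensen's inequality now gives

$$V_1\ge\tfrac12\mathbb E\big[{\rm sgn}(b+\omega)\,{\rm sgn}(b+\omega')\big]=\frac1\pi\arcsin\frac{2E}{ML(2E+1)}\ge\frac1{4ML},$$

where the last step uses $E\ge2$. ∎
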